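# Sample-Efficient Learning of Equilibria in Extensive-Form Games Is Equivalent to No-Regret Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Several kinds of correlated equilibria of multi-player extensive-form games can be learned from polynomially many episodes. The known algorithms have each player minimize a regret, as if her opponents were adversarial. An algorithm that controls all players in one fixed game has much more power than this. It has remained open whether that power makes more equilibria learnable, and in particular whether it suffices for Aumann's normal-form correlated equilibrium (NFCE).

We show that it does not. Consider $m$ players, each with $X$ information sets and $A$ actions, and any class $\Phi$ of deviations. We prove that $\varepsilon$-approximate $\Phi$-equilibria can be learned from $\mathrm{poly}(m,X,A,1/\varepsilon)$ episodes if and only if a single learner facing an adversary can bring her average *polytope $\Phi$-regret* below $\varepsilon$ in $\mathrm{poly}(X,A,1/\varepsilon)$ rounds. The converse covers centralized, randomized and computationally unbounded algorithms, with no restriction on their output. We then show that learning an $\varepsilon$-approximate NFCE takes $2^{\Omega(1/\varepsilon)}$ episodes, already in one-step Bayesian games with $m,X,A=\mathrm{poly}(1/\varepsilon)$. This exponent is optimal up to a logarithmic factor.

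## 1 Introduction

We study which equilibria of imperfect-information extensive-form games can be learned from a small number of episodes. A game with $m$ players, each having $X$ information sets and $A$ actions, can have $(XA)^m$ outcomes. An algorithm that uses $\mathrm{poly}(m,X,A,1/\varepsilon)$ episodes must therefore find an equilibrium without learning the game. This is impossible for Nash equilibria (Babichenko, 2016; Rubinstein, 2016).

It is possible for some correlated notions. Song, Mei and Bai (2022) gave the first such algorithm for the Extensive-Form Correlated Equilibrium (EFCE) of von Stengel and Forges (2008). They also handled a hierarchy of stricter notions, the $K$-EFCE, and raised the problem of learning other equilibria from bandit feedback. Each of these notions is a *$\Phi$-equilibrium*: no player gains by applying a map from a class $\Phi$ to the policy recommended to her. Allowing all maps gives the NFCE (Aumann, 1974).

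The general route to a $\Phi$-equilibrium is to let every player minimize her $\Phi$-regret against an arbitrary sequence of utilities. However, hardness of this online problem does not imply hardness of learning the equilibrium. An adversary may answer each round afresh, whereas a game is fixed in advance. An algorithm can coordinate all players, revisit old policies, and return a distribution over policies that it never played. Daskalakis et al. (2024) point out this gap after proving their lower bound on swap regret. It leads to a basic question:

> *Are there equilibria that can be learned sample-efficiently, but not by regret minimization?*

We show that the answer is no. Our contributions are as follows.

- We identify the regret that governs equilibrium learning (Section 3). It extends the polytope swap regret of Mansour et al. (2022) to arbitrary $\Phi$, and equals the usual $\Phi$-regret when the deviations are affine. Minimizing it yields an uncoupled bandit algorithm whose sample complexity is logarithmic in $m$ (Section 4).

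- Our main result is the converse, for every decision tree and every $\Phi$ (Section 5). If the online problem needs $T$ rounds, then every algorithm needs $T^{1/3}/\mathrm{poly}(X,A,1/\varepsilon)$ episodes in some game with only $\mathrm{poly}(X,A,1/\varepsilon)$ players. With more players the bound becomes $T-1$. Both bounds lose only a constant factor in the accuracy.

- We prove an exponential lower bound on polytope swap regret, and deduce that the NFCE cannot be learned sample-efficiently (Section 6). The worst-case sample complexity lies between $(XA/\varepsilon)^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$ and $(XA/\varepsilon)^{O(1/\varepsilon)}\log(2m)$ in the parameter range of Theorem 6.2.

### 1.1 Related work

**Learning equilibria by regret minimization.** The route from regret to equilibrium is due to Foster and Vohra (1997) and Hart and Mas-Colell (2000), and for general $\Phi$ to Greenwald and Jafari (2003). In extensive-form games it has been carried out for trigger deviations (Celli et al., 2020), linear deviations (Farina and Pipis, 2023), and classes of polynomial dimension (Zhang et al., 2025). Bandit algorithms are given by Bai et al. (2022) and Song et al. (2022). Dagan et al. (2024) and Peng and Rubinstein (2024) minimize swap regret in $(XA/\varepsilon)^{O(1/\varepsilon)}$ rounds.

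**Lower bounds on regret.** Daskalakis et al. (2024) show that swap regret $\varepsilon$ can require $\exp(\Omega(\varepsilon^{-1/6}))$ rounds on trees of size $\mathrm{poly}(1/\varepsilon)$. They ask whether a similar bound holds for one-step Bayesian games. Their learner commits in advance to a distribution over pure policies, so their theorem does not cover polytope swap regret, which is smaller. The still smaller profile swap regret can be minimized efficiently (Arunachaleswaran et al., 2025). Proposition 6.1 gives $\exp(\Omega(1/\varepsilon))$ for polytope swap regret, and it holds for one-step games.

**Lower bounds on finding equilibria.** Hart and Nisan (2018) show that finding a correlated equilibrium with polynomially many payoff queries requires both randomization and approximation. Hazan and Kale (2007) relate $\Phi$-regret minimization to computing fixed points of deviations. Anagnostides et al. (2026) prove PPAD-hardness of correlated equilibria in concave and polytope games. They also prove a query lower bound for concave games, stated for outputs of prescribed polynomial support. Cheval et al. (2026) prove PPAD-hardness of NFCE with quadratic support in extensive-form games. Our bounds need no complexity assumption and no support bound. We know of no earlier reduction from online learning to equilibrium learning for general $\Phi$.

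**Origins of the techniques.** We use the minimax view of regret of Abernethy et al. (2009). Revealing hidden data one piece per query, with decreasing offsets, goes back to Nemirovski (1994). We let a random half of the players determine the incentives of the other half, as in random sampling auctions (Goldberg et al., 2001). Section 6 takes its many time scales from Dagan et al. (2024) and Peng and Rubinstein (2024), and its random labels from Daskalakis et al. (2024).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\odot$ for the entrywise product. Throughout, $d:=XA/\varepsilon$, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

**Decision trees.** A decision tree has $X$ information sets (infosets), divided into layers $\mathcal X_1,\dots,\mathcal X_H$, and $A\ge2$ actions. Each infoset in layer $h+1$ is the child of one infoset-action pair in layer $h$. Each pair in a layer $h<H$ has at least one child. Let $\mathcal Z$ be the set of trajectories $z=(x_1,a_1,\dots,x_H,a_H)$, and let $N=|\mathcal Z|\le XA$.

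**Policies.** A pure policy $\pi\in\Pi$ assigns an action to every infoset. Its sequence form $\mu_\pi\in\{0,1\}^{\mathcal Z}$ indicates the trajectories all of whose actions agree with $\pi$. Let $\mathcal M=\mathrm{conv}\{\mu_\pi\}$. We call its elements policies. The *decompositions* of $\mu\in\mathcal M$ are
$$\mathcal D(\mu)=\{\nu\in\Delta(\Pi):\ \mathbb E_{\pi\sim\nu}\,\mu_\pi=\mu\}.$$

**Utility vectors.** A transition $p$ specifies the law of $x_1$, and the law of the next infoset after each infoset-action pair. Let $p(z)$ be the product of these probabilities along $z$. Under policy $\mu$, trajectory $z$ has probability $\mu(z)p(z)$. In particular $\langle\mu,p\rangle=1$.

The balanced transition $p^\star$ (Bai et al., 2022) picks each infoset with probability proportional to its number of descendants in $\mathcal X_H$. Telescoping gives $p^\star(z)\ge1/|\mathcal X_H|$. Define
$$\mathcal U=\{p\odot r:\ p\text{ a transition},\ r\in[0,1]^{\mathcal Z}\},\qquad \mathcal U^\star=\{p^\star\odot r:\ r\in[0,1]^{\mathcal Z}\}.$$

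**Games.** A game is a finite $m$-player extensive-form game with perfect recall, in which every player has the given decision tree and a total reward in $[0,1]$. Fix the opponents' policies $\mu_{-i}$, and suppose player $i$ takes the actions along $z$. Let $u_i(\mu_{-i})(z)$ be the expectation of her reward times the indicator that her trajectory is $z$. Then $u_i(\mu_{-i})\in\mathcal U$, this vector is multilinear in $\mu_{-i}$, and her value is $\langle\mu_i,u_i(\mu_{-i})\rangle$.

In an *independent-signal game*, all players move simultaneously for $H$ steps, and their infosets are drawn independently from $p^\star$. The final rewards depend on all trajectories and on a hidden chance move. Here $u_i(\mu_{-i})\in\mathcal U^\star$. These games belong to the model of Song et al. (2022). For $H=1$ they are Bayesian games with independent uniform types.

We treat both classes at once. Let $\mathcal V\in\{\mathcal U,\mathcal U^\star\}$. A *$\mathcal V$-game* is any game if $\mathcal V=\mathcal U$, and an independent-signal game if $\mathcal V=\mathcal U^\star$.

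**$\Phi$-equilibria.** Let $\Phi$ be any nonempty set of maps $\Pi\to\mathcal M$. The gain of a deviation is
$$g_\phi(\pi,u)=\langle\phi(\pi)-\mu_\pi,\,u\rangle .$$
It lies in $[-1,1]$ for $u\in\mathcal U$, and is $1$-Lipschitz in $u$ for the $\ell_1$ norm. A correlated policy $\bar\pi\in\Delta(\Pi^m)$ is an $\varepsilon$-approximate $\Phi$-equilibrium if
$$\mathrm{Gap}_\Phi(\bar\pi):=\max_{i\in[m]}\ \sup_{\phi\in\Phi}\ \mathbb E_{\pi\sim\bar\pi}\,g_\phi\big(\pi_i,u_i(\pi_{-i})\big)\le\varepsilon .$$
This covers coarse correlated equilibria, the EFCE and the $K$-EFCE. The class $\Phi_{\rm all}$ of all maps gives the NFCE. Passing to the closed convex hull of $\Phi$ changes nothing, so we assume that $\Phi$ is compact and convex.

**Feedback protocol.** The algorithm knows the decision tree, $\Phi$ and $m$. In one *query* it picks $(\mu_1,\dots,\mu_m)\in\mathcal M^m$, and one episode is played.

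- Under *bandit feedback* it observes the trajectories and rewards of all players.
- Under *$\eta$-full feedback* it also receives every vector $u_i(\mu_{-i})$, up to an arbitrary error of at most $\eta$ in each entry.

Finally it outputs any $\bar\pi\in\Delta(\Pi^m)$. The algorithm is *uncoupled* if each player acts on her own observations alone.

## 3 Polytope $\Phi$-regret

### 3.1 Definition of polytope $\Phi$-regret

In each round $t$, a learner picks $\mu_t\in\mathcal M$ as a function of $u_1,\dots,u_{t-1}$, and then observes $u_t\in\mathcal V$.

**Definition 3.1.** The polytope $\Phi$-regret is
$$\mathrm{Reg}_\Phi(\mu_{1:T},u_{1:T})=\min_{\nu_t\in\mathcal D(\mu_t),\ t\in[T]}\ \max_{\phi\in\Phi}\ \sum_{t=1}^T\mathbb E_{\pi\sim\nu_t}\,g_\phi(\pi,u_t).$$
The *round complexity* $T_\Phi(\varepsilon,\mathcal V)$ is the least $T\ge1$ for which some learner has $\mathrm{Reg}_\Phi\le\varepsilon T$ on every sequence in $\mathcal V^T$.

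The decompositions are chosen in hindsight, as in Mansour et al. (2022). This freedom is really available in a game. A player affects her opponents only through $\mu_t$, so she can choose $\nu_t$ after all episodes have been played.

### 3.2 Properties of polytope $\Phi$-regret

**Proposition 3.2.** For every $\Phi$ and $\varepsilon\in(0,1]$:

- (a) If each $\phi(\pi)$ is an affine function of $\mu_\pi$, then $\mathrm{Reg}_\Phi$ is the usual $\Phi$-regret.
- (b) $\log T_\Phi(\varepsilon,\mathcal V)=O(d)$, and $T_\Phi(\varepsilon,\mathcal V)\le d^{O(1/\varepsilon)}$.
- (c) $T_\Phi(\varepsilon,\mathcal U^\star)\le T_\Phi(\varepsilon,\mathcal U)\le T_\Phi(\varepsilon/X,\mathcal U^\star)$.
- (d) For every horizon $T$, some learner guarantees $\mathrm{Reg}_\Phi\le\varepsilon T+T_\Phi(\varepsilon,\mathcal V)$.

The proof is in Appendix B.

## 4 Learning $\Phi$-equilibria from bandit feedback

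We begin with the easy direction, which is an online-to-batch conversion.

**Algorithm description.** For each $z$, fix a pure policy that takes the actions along $z$. Let $\nu^\circ$ be the uniform mixture of these policies, and let $\mu^\circ$ be its mean, so that $\mu^\circ(z)\ge1/N$. Put $\kappa=\varepsilon/3$ and $T=T_\Phi(\varepsilon/3,\mathcal V)$. Each player $i$ runs a learner that attains this round complexity. In round $t$ she does the following.

1. She obtains $\mu^i_t$ from her learner, and plays $\tilde\mu^i_t=(1-\kappa)\mu^i_t+\kappa\mu^\circ$ for $n$ episodes.
2. She estimates her utility vector by importance weighting.
3. She gives her learner a point $\hat u^i_t\in\mathcal V$ nearest to the estimate in $\ell_1$.

At the end she picks decompositions $\nu^i_t$ that attain $\mathrm{Reg}_\Phi(\mu^i_{1:T},\hat u^i_{1:T})$. The output is
$$\bar\pi=\frac1T\sum_{t=1}^T\ \bigotimes_{i=1}^m\big((1-\kappa)\nu^i_t+\kappa\nu^\circ\big).$$

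**Theoretical guarantee.**

**Theorem 4.1 (No-regret learning is sufficient).** Let $\varepsilon,\delta\in(0,1)$. For some $n=O(d^5\log(2m/\delta))$, this uncoupled algorithm returns an $\varepsilon$-approximate $\Phi$-equilibrium of any $\mathcal V$-game with probability at least $1-\delta$. It uses $n\,T_\Phi(\varepsilon/3,\mathcal V)$ episodes. Under $\eta$-full feedback with $\eta\le\varepsilon/(6N)$, one query per round suffices.

The proof is in Appendix C.

## 5 No-regret learning is necessary

**Theoretical guarantee.** We now state our main result.

**Theorem 5.1 (No-regret learning is necessary).** There is an absolute constant $C$ with the following property. Fix any decision tree, any $\Phi$, $\mathcal V\in\{\mathcal U,\mathcal U^\star\}$, $\varepsilon\in(0,1/10]$ and $\eta\in(0,1]$. Let $T_0=T_\Phi(10\varepsilon,\mathcal V)$. Suppose an algorithm makes at most $Q$ queries with $\eta$-full feedback, and in every $m$-player $\mathcal V$-game returns an $\varepsilon$-approximate $\Phi$-equilibrium with probability at least $1/2$.

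- (a) If $m\ge Cd^{13}\log(2/\eta)$, then $Q+1\ge T_0^{1/3}/(Cd^4)$.
- (b) If $m\ge CT_0^2d^3\log(2/\eta)$, then $Q+1\ge T_0$.

For large $m$ and small $\eta$, part (b) and Theorem 4.1 place the optimal number of full-feedback queries between $T_\Phi(10\varepsilon,\mathcal V)-1$ and $T_\Phi(\varepsilon/3,\mathcal V)$. In this regime independent regret minimization is an optimal algorithm, up to a constant factor in the accuracy.

In part (a) the number of players stays polynomial even when $T_0$ is exponential. This gives the characterization.

**Corollary 5.2 (Characterization of learnable equilibria).** For any family of decision trees with deviation classes, the following are equivalent.

1. An uncoupled algorithm learns $\varepsilon$-approximate $\Phi$-equilibria of all games from $\mathrm{poly}(d)\log(2m)$ episodes of bandit feedback.
2. A centralized algorithm learns $\varepsilon$-approximate $\Phi$-equilibria of independent-signal games from $\mathrm{poly}(m,d)$ queries of $\eta$-full feedback, where $\eta=1/\mathrm{poly}(m,d)$.
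3. $T_\Phi(\varepsilon,\mathcal U)\le\mathrm{poly}(d)$.

In particular, any polynomial dependence on the number of players can be made logarithmic, at a polynomial cost in the other parameters.

**Proof overview.** Duality turns an online lower bound into a random sequence $u_1,\dots,u_T$, a random deviation $\phi$, and affine lower bounds $\ell_t$ on the gain of $\phi$ against $u_t$. A policy chosen before time $t$ has $\ell_t=\Omega(\varepsilon)$ in expectation (Lemma D.1). Because $\ell_t$ is affine, it can be estimated from a single trajectory.

We give each player an independent copy of this process. A game has no clock, so it has to infer a time from the policies being played. A random half of the players is used to estimate the average of $\ell_t$ for each $t$. The other half is paid according to the first $t$ whose average is large. The deviation is then profitable at every profile the algorithm can find.

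The difficulty is that $\ell_t$ depends on the future of the process. By playing near the acceptance threshold, an algorithm could learn that future and skip ahead. We therefore test the conditional expectations of $\ell_t$ at a list of checkpoints, with decreasing thresholds. With high probability, the tests at checkpoints that the algorithm has not reached are then redundant, and reveal nothing (Lemma D.4).

Using every time as a checkpoint proves (b), but needs more than $T^2$ players. For (a) we restrict time to a Cantor-like set of about $T^{1/3}$ points. On this set, the martingale of each $\ell_t$ is nearly constant except across polynomially many gaps, so polynomially many checkpoints suffice (Lemma D.3). Appendix D contains the full proof.

## 6 Learning NFCE requires exponentially many episodes

To apply Theorem 5.1 to the NFCE, we need an online lower bound that survives decomposition in hindsight.

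**Proposition 6.1 (Polytope swap regret).** For all integers $K\ge2$ and $H\ge1$, there is a decision tree of depth $H$ with $XA\le(KH)^{O(H)}$ on which
$$T_{\Phi_{\rm all}}\Big(\frac1{8K},\,\mathcal U\Big)\ \ge\ \frac{2^{H(K-1)}}{8K}.$$
For $H=1$, we have $X,A=O(K^4)$, and the bound also holds for $\mathcal U^\star$.

**Theorem 6.2 (NFCE is not sample-efficiently learnable).** There are absolute constants $c,C'>0$ such that for all $\varepsilon\le c$ and $1\le H\le1/\varepsilon$, some decision tree of depth $H$ with $XA\le\varepsilon^{-C'H}$ has the following property. If $m\ge\varepsilon^{-C'H}\log(2/\eta)$, then finding an $\varepsilon$-approximate NFCE with probability $1/2$ in all $m$-player games requires at least
$$2^{cH/\varepsilon}$$
queries, even under $\eta$-full feedback. For $H=1$ this holds for Bayesian games with independent uniform types and $X,A=O(\varepsilon^{-4})$.

The lower bound is $d^{\,\Omega(1/(\varepsilon\log(1/\varepsilon)))}$. Theorem 4.1 and Proposition 3.2(b) give the upper bound $d^{\,O(1/\varepsilon)}\log(2m)$. Thus the exponent achieved by Dagan et al. (2024) and Peng and Rubinstein (2024) is optimal among all algorithms, up to a factor $\log(1/\varepsilon)$.

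**Proof overview.** We pair the utilities $u_t$ with vectors $w_t$ that have the same conditional means. We arrange that every convex combination of the $u_t$ has a best-response value larger, by $\Omega(1/K)$, than the same combination of the $w_t$. This forces swap regret for every decomposition.

Time is organized as a tree with $K$ scales. Given weights on the times, let $M_k$ be the largest weight of a node at depth $k$. Scale $k$ contributes at least $M_k/K$ to the value for $u$, and at most about $M_{k+1}/K$ to the value for $w$. The differences telescope to $M_0/K=1/K$. Appendix E contains the full proof.

## 7 Conclusion

We have shown that a $\Phi$-equilibrium of extensive-form games can be learned sample-efficiently exactly when the polytope $\Phi$-regret can be minimized in polynomially many rounds. The EFCE meets this condition and the NFCE does not.

The results concern samples and queries. They do not address running time in explicitly given games with few players, where the whole game can be estimated. The lower bounds allow very small feedback errors, but not exact real-valued feedback. It remains open whether the cube root in Theorem 5.1(a) can be removed, and whether the equivalence has a computational analogue.

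# Appendix

## A Technical tools

We use the following known facts.

- **Hoeffding's inequality.** Consider an average of $m$ independent variables, each confined to an interval of length $W$. It differs from its mean by more than $\beta$ with probability at most $2e^{-2m\beta^2/W^2}$.
- **Chernoff's bound.** A binomial variable with mean $M$ exceeds $2M$ with probability at most $e^{-M/3}$.
- **Sequence form** (von Stengel, 1996). $\mathcal M$ is the intersection of $\mathbb R^{\mathcal Z}_{\ge0}$ with an affine subspace. The usual variables for shorter sequences are sums of terminal ones, and can be eliminated.
- **Swap regret.** With $n\ge2$ actions and rewards in $[0,1]$, a learner who plays distributions can guarantee average swap regret $\varepsilon$ in $O(n\log n/\varepsilon^2)$ rounds (Blum and Mansour, 2007). She can also do so in $(2\log_2 n/\varepsilon)^{O(1/\varepsilon)}$ rounds (Dagan et al., 2024; Peng and Rubinstein, 2024).

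**Lemma A.1 (Bounded dual solutions).** For every $g:\Pi\to[-1,1]$ and $\mu\in\mathcal M$,
$$\min_{\nu\in\mathcal D(\mu)}\mathbb E_\nu\, g=\max\Big\{1-\langle\mu,c\rangle:\ c\in[0,2]^{\mathcal Z},\ \ 1-\langle\mu_\pi,c\rangle\le g(\pi)\ \text{ for all }\pi\Big\}.$$

*Proof.* Averaging the constraints over $\nu$ gives "$\ge$".

For the other direction, linear programming duality gives an affine function $\ell$ such that $\ell(\mu_\pi)\le g(\pi)$ for all $\pi$, and $\ell(\mu)$ equals the left side. The function $1-\ell$ is nonnegative on $\mathcal M$. By the sequence form and Farkas' lemma, it agrees on $\mathcal M$ with $\langle\cdot,c'\rangle+c_0$, for some $c'\ge0$ and $c_0\ge0$. Adding $c_0p^\star$ to $c'$, we may assume $c_0=0$.

Let $c(z)=\min\{c'(z),2\}$. Then $1-\langle\mu,c\rangle\ge\ell(\mu)$. Since $\mu_\pi$ is a $0/1$ vector, $1-\langle\mu_\pi,c\rangle$ either equals $\ell(\mu_\pi)$ or is at most $-1$. In both cases it is at most $g(\pi)$. ∎

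## B Proofs for Section 3

*Proof of Proposition 3.2.*

(a) The expectation $\mathbb E_{\nu_t}g_\phi(\pi,u_t)$ depends on $\nu_t$ only through $\mu_t$.

(b) Run a swap regret minimizer on the $A^X$ pure policies, and play the means of its distributions. Those distributions are valid decompositions, so $\mathrm{Reg}_\Phi$ is at most the swap regret. Now apply the bounds of Appendix A.

(c) We have $X^{-1}\mathcal U\subseteq\mathcal U^\star\subseteq\mathcal U$, and the regret is positively homogeneous in $u_{1:T}$.

(d) Restart the learner every $T_\Phi(\varepsilon,\mathcal V)$ rounds. The regret is subadditive over blocks, and each round of an incomplete last block costs at most $1$. ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* Let $u^i_t=u_i(\tilde\mu^{-i}_t)$. Suppose an episode of round $t$ gives player $i$ the trajectory $z_i$ and the reward $R_i$. Then $\mathbf 1\{z_i=z\}R_i/\tilde\mu^i_t(z)$ has mean $u^i_t(z)$ and lies in $[0,N/\kappa]$. Her estimate is the average of this quantity over the $n$ episodes.

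Take $n=O(d^4\log(2mNT/\delta))$, which is $O(d^5\log(2m/\delta))$ by Proposition 3.2(b). By Hoeffding's inequality and a union bound, with probability $1-\delta$ all entries of all estimates are accurate to $\varepsilon/(6N)$. Full feedback provides this accuracy directly. After projection, $\|\hat u^i_t-u^i_t\|_1\le\varepsilon/3$.

The $t$-th component of $\bar\pi$ is a product distribution with means $\tilde\mu^j_t$. By multilinearity, the gain of player $i$ from $\phi$ is
$$\frac1T\sum_t\Big[(1-\kappa)\,\mathbb E_{\nu^i_t}g_\phi(\pi,u^i_t)+\kappa\,\mathbb E_{\nu^\circ}g_\phi(\pi,u^i_t)\Big]\le(1-\kappa)\Big(\frac\varepsilon3+\frac\varepsilon3\Big)+\kappa\le\varepsilon .\qquad∎$$

## D Proofs for Section 5

Throughout this section, $\gamma=5\varepsilon$ and $1\le T<T_0=T_\Phi(2\gamma,\mathcal V)$.

### D.1 A hard stochastic process

**Lemma D.1.** There is a finite probability space carrying a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, $\mathcal F_t$-measurable vectors $u_t\in\mathcal V$, a random $\phi\in\Phi$, and random vectors $c_t\in[0,2]^{\mathcal Z}$, such that for every $t\in[T]$,
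$$1-\langle\mu_\pi,c_t\rangle\le g_\phi(\pi,u_t)\quad\text{for all }\pi\in\Pi,\tag{1}$$
$$\mathbb E\Big[\min_{\mu\in\mathcal M}\big(1-\langle\mu,\mathbb E[c_t\mid\mathcal F_{t-1}]\rangle\big)\Big]\ge\gamma.\tag{2}$$

*Proof.* **Step 1: discretization.** Let $\mathcal V_0\subseteq\mathcal V$ be a finite $(\gamma/T)$-net in $\ell_1$. No learner guarantees regret at most $(2T-1)\gamma$ on $\mathcal V_0^T$. Otherwise, rounding the utilities would guarantee regret at most $2\gamma T$ on $\mathcal V^T$, contradicting $T<T_0$.

**Step 2: duality.** Call $(u_{1:T},\phi,c_{1:T})$ a *certificate* if $u_t\in\mathcal V_0$, $\phi\in\Phi$, $c_t\in[0,2]^{\mathcal Z}$, and (1) holds for all $t$. The certificates form a compact set.

Exchange the minimum and maximum in Definition 3.1 by the minimax theorem, and apply Lemma A.1 to each round. This shows that $\mathrm{Reg}_\Phi(\mu_{1:T},u_{1:T})$ is the maximum of
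$$\sum_{t=1}^T\big(1-\langle\mu_t,c_t\rangle\big)\tag{3}$$
over the certificates whose sequence is $u_{1:T}$.

The learners form the polytope $\prod_t\mathcal M^{\mathcal V_0^{t-1}}$. For a fixed certificate, (3) is an affine function on this polytope. By the minimax theorem and Carathéodory's theorem, there is a finitely supported distribution on certificates under which (3) has expectation at least $(2T-1)\gamma$ for every learner. Define
$$\gamma_t=\mathbb E\Big[\min_{\mu}\big(1-\langle\mu,\mathbb E[c_t\mid u_{1:t-1}]\rangle\big)\Big].$$
Taking the learner who plays these minimizers gives $\sum_t\gamma_t\ge(2T-1)\gamma$.

**Step 3: equalizing the rounds.** For integers $t\notin[T]$, put $u_t=0$ and $c_t=p^\star$. Then (1) holds and $\gamma_t=0$.

Draw $\zeta$ uniformly from $\{1-T,\dots,T-1\}$, independently of the certificate. Use the shifted process $(u_{t+\zeta},c_{t+\zeta})_{t\in[T]}$, and let $\mathcal F_t$ be generated by $\zeta$ and $(u_s)_{s\le t+\zeta}$. For each $t\in[T]$, the index $t+\zeta$ takes every value in $[T]$ with probability $1/(2T-1)$. So the left side of (2) equals $\sum_s\gamma_s/(2T-1)\ge\gamma$. ∎

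### D.2 Schedules with few checkpoints

Let $c_{t,s}=\mathbb E[c_t\mid\mathcal F_s]$ for $0\le s\le T$, and let $c_{t,T+1}=c_t$. For fixed $t$ this is a martingale in $s$. For an interval $I\subseteq[T]$, define the deterministic number
$$\mathrm{drift}(t,I)=\mathbb E\,\|c_{t,\max I}-c_{t,\min I}\|_1 .$$

**Definition D.2.** A *$(\Lambda,J)$-schedule* consists of $\Lambda$ times $t_1<\dots<t_\Lambda$ in $[T]$, called *levels*. Each level $t$ comes with a list of at most $J$ disjoint intervals $I_{t,1}=\{t\}<I_{t,2}<\cdots$ in $[T]$. These intervals cover all levels that are at least $t$, and satisfy
$$\sum_k\mathrm{drift}(t,I_{t,k})\le\gamma/4 .$$

Only movement inside the intervals is counted. The martingale may move freely between them.

**Lemma D.3.** A $(T,T)$-schedule always exists. If $T=b^{3n}$ for integers $n\ge1$ and $b\ge(8nN/\gamma)^2$, then a $(\Lambda,nb)$-schedule with $\Lambda\ge b^n/2$ exists.

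*Proof.* For the first claim, take all times as levels and use singleton intervals.

For the second, put $B=b^3$ and identify $[T]$ with $[B]^n$ in lexicographic order. Draw independent uniformly random $b$-element sets $D_1,\dots,D_n\subseteq[B]$. Call the $b^n$ times in $D_1\times\dots\times D_n$ *selected*.

For a time $t=(t^1,\dots,t^n)$, let $I(t,k,j)$ be the interval of all times with prefix $(t^1,\dots,t^{k-1},j)$. To a selected $t$, assign $\{t\}$ and all intervals $I(t,k,j)$ with $j\in D_k$ and $j>t^k$. There are at most $nb$ of them. They are disjoint and cover every selected time from $t$ on.

Fix $t$, $k$ and a coordinate $z$. The intervals $I(t,k,j)$, $j\in[B]$, are disjoint, so the increments of $s\mapsto c_{t,s}(z)$ across them are orthogonal. Their second moments sum to at most $\mathrm{Var}(c_t(z))\le1$. Applying Cauchy–Schwarz and summing over $z$ gives
$$\sum_{j\in[B]}\mathrm{drift}\big(t,I(t,k,j)\big)\le N\sqrt B .$$

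Given that $t$ is selected, each $j\neq t^k$ lies in $D_k$ with probability at most $b/B$. The conditional expectation of the total drift of $t$ is therefore at most
$$n\cdot\frac bB\cdot N\sqrt B=\frac{nN}{\sqrt b}\le\frac\gamma8 .$$
Hence for some choice of $D_1,\dots,D_n$, the total drift averaged over the selected times is at most $\gamma/8$. At least half of these times have total drift at most $\gamma/4$. Take them as the levels. ∎

### D.3 The game

Fix a $(\Lambda,J)$-schedule. Put $\beta=\gamma/(32J)$, and call $s_{t,k}=\min I_{t,k}$ the *checkpoints* of level $t$. Define thresholds by
$$\theta_{t,1}=\gamma-3\beta,\qquad\theta_{t,k+1}=\theta_{t,k}-\mathrm{drift}(t,I_{t,k})-5\beta .$$
They decrease in $k$. All of them, including the one that follows the last interval, are at least $\gamma-\gamma/4-8J\beta=\gamma/2$.

Let $\omega$ consist of $m$ independent copies of the process of Lemma D.1. We mark the copy of player $i$ by a superscript $i$, and write $\mathcal G_s=\sigma(\mathcal F^1_s,\dots,\mathcal F^m_s)$. For each $u\in\mathcal V$ fix a factorization $u=p\odot r$, with $p=p^\star$ when $\mathcal V=\mathcal U^\star$. The game $G=G(\omega)$ is played as follows.

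1. Chance draws independent fair bits $\xi_1,\dots,\xi_m$. Player $i$ is a *probe* if $\xi_i=1$, and an *earner* otherwise.
2. Each probe $i$ traverses her tree under $p^\star$. This produces a trajectory $z_i$, and her reward is $0$.
3. The probes determine the scores
$$\hat S_{t,s}=\frac2m\sum_{i:\ \xi_i=1}\Big(1-\frac{c^i_{t,s}(z_i)}{p^\star(z_i)}\Big).$$
Level $t$ *passes test $k$* if $\hat S_{t,s_{t,k}}\ge\theta_{t,k}$. Let $L$ be the first level that passes all its tests. If there is none, put $L=\bot$ and $u^i_\bot=0$.
4. Each earner $i$ traverses her tree with the transition and rewards of $u^i_L$.

A player observes only her own infosets. She does not learn her role or her position in the order of play. Thus $G$ has perfect recall, and each player has the given decision tree. If $\mathcal V=\mathcal U^\star$, all transitions equal $p^\star$, so the players can move simultaneously and $G$ is an independent-signal game.

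An earner does not influence $L$. Therefore
$$u_i(\mu_{-i})=\mathbb E\big[(1-\xi_i)\,u^i_L\big],\tag{4}$$
where the expectation is over the roles and the probes' trajectories.

For $q\in[\Lambda]$, let $L_q$ be the first level $t\le t_q$ that passes all its tests with $s_{t,k}\le t_q$, or $\bot$ if there is none. Let $G_q$ be the game with $L_q$ in place of $L$. The game $G_q$ is $\mathcal G_{t_q}$-measurable.

### D.4 Each query advances by at most one level

**Lemma D.4.** Let $q\in[\Lambda]$ and $\tau=t_q$. Let $(\mu_1,\dots,\mu_m)$ be determined by $\mathcal G_{\tau-1}$ and by randomness independent of $\omega$. Run steps 1–3 with these policies. Except with probability $\rho:=12T^2e^{-m\beta^2/(8N^2)}$, taken over all randomness including $\omega$,
$$L=L_q\ne\bot\qquad\text{and}\qquad\frac1m\sum_{i=1}^m(1-\xi_i)\big(1-\langle\mu_i,c^i_L\rangle\big)\ge\frac\gamma4 .\tag{5}$$

*Proof.* Let $S_{t,s}=\frac1m\sum_i\big(1-\langle\mu_i,c^i_{t,s}\rangle\big)$. For a level $t\le\tau$, let $k(t)$ be the index with $\tau\in I_{t,k(t)}$. Consider the following events, for all levels $t\le\tau$.

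- **(E1)** $|\hat S_{t,s}-S_{t,s}|\le\beta$ for all $s\in[T]$.
- **(E2)** $|S_{t,s}-S_{t,\tau-1}|\le\beta$ for all $\tau\le s\le T+1$.
- **(E3)** $S_{\tau,\tau-1}\ge\gamma-\beta$.
- **(E4)** $|S_{t,\tau}-S_{t,s_{t,k(t)}}|\le\mathrm{drift}(t,I_{t,k(t)})+\beta$.
- **(E5)** $\frac2m\sum_i(1-\xi_i)\big(1-\langle\mu_i,c^i_t\rangle\big)\ge S_{t,T+1}-\beta$.

Each inequality follows from Hoeffding's inequality with $W=4N$, for these reasons.

- For (E1) and (E5), condition on $\omega$ and the policies. The roles and trajectories are independent across players, and a probe has $z_i\sim\mu_i\odot p^\star$. So the two averages have means $S_{t,s}$ and $S_{t,T+1}$. The summands lie in $[2-4N,2]$, because $p^\star\ge1/N$.
- For (E2), condition on $\mathcal G_{\tau-1}$ and the independent randomness. The policies are then fixed, the copies remain independent, and $c^i_{t,s}$ has mean $c^i_{t,\tau-1}$.
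- For (E3), bound $S_{\tau,\tau-1}$ below by the average of the i.i.d. variables $\min_\mu(1-\langle\mu,c^i_{\tau,\tau-1}\rangle)$. Their mean is at least $\gamma$ by (2).
- For (E4), bound the left side by the average of the i.i.d. variables $\|c^i_{t,\tau}-c^i_{t,s_{t,k(t)}}\|_1$. By conditional Jensen, their mean is at most $\mathrm{drift}(t,I_{t,k(t)})$.

There are at most $6T^2$ inequalities, so all of them hold except with probability $\rho$. Assume that they do.

By (E1)–(E3), $\hat S_{\tau,\tau}\ge\gamma-3\beta=\theta_{\tau,1}$. This is the only test of level $\tau$ whose checkpoint is at most $\tau$. Hence $L_q\ne\bot$.

Put $t=L_q$ and $k=k(t)$. Level $t$ passes tests $1,\dots,k$. For $\tau\le s\le T+1$, apply (E2), then (E4), then (E1) together with test $k$:
$$S_{t,s}\ \ge\ S_{t,\tau}-2\beta\ \ge\ S_{t,s_{t,k}}-\mathrm{drift}(t,I_{t,k})-3\beta\ \ge\ \theta_{t,k}-\mathrm{drift}(t,I_{t,k})-4\beta\ =\ \theta_{t,k+1}+\beta .\tag{6}$$
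By (E1), $\hat S_{t,s}\ge\theta_{t,k+1}$ at every later checkpoint $s$. The thresholds decrease, so $t$ passes all its tests. Every earlier level has already failed a test. Thus $L=t$.

Finally, (6) with $s=T+1$, (E5) and $\theta_{t,k+1}\ge\gamma/2$ give the inequality in (5). ∎

**Proposition D.5.** There is an absolute constant $C_1$ for which the following holds. Suppose a $(\Lambda,J)$-schedule exists and
$$m\ge C_1(JN/\gamma)^2\log\frac{2T}{\gamma\eta}.$$
Then for every algorithm that makes fewer than $\Lambda$ queries, there are a $\mathcal V$-game and valid $\eta$-full feedback under which $\mathrm{Gap}_\Phi(\bar\pi)>\gamma/5$ with probability at least $0.9$.

*Proof.* We may assume that the algorithm makes exactly $\Lambda-1$ queries. Draw $\omega$ and compare two executions.

- In the *ideal* execution, query $q$ is answered with an episode of $G_q$ and the exact utility vectors of $G_q$.
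- In the *real* execution, query $q$ is answered with an episode of $G$. The feedback consists of the utility vectors of $G_q$ if they are within $\eta$ of those of $G$, and of the vectors of $G$ otherwise. This is valid $\eta$-full feedback for $G$.

Consider the ideal execution. By induction, query $q$ is determined by $G_1,\dots,G_{q-1}$ and independent randomness. Since $t_{q-1}\le t_q-1$, Lemma D.4 applies to it. The lemma also applies, with $q=\Lambda$, to a pure profile $\pi$ drawn from the output $\bar\pi$.

For $q<\Lambda$, let $f_q$ be the conditional probability that (5) fails, given $\omega$ and the execution up to the choice of query $q$. Let $f_\Lambda$ be the same probability given $\omega$ and $\bar\pi$. Then $\mathbb Ef_q\le\rho$ for all $q$.

Put $\eta'=\gamma\eta/100$. Let $\mathcal E$ be the event that $f_q\le\eta'$ for all $q\in[\Lambda]$, and that (5) holds in all $\Lambda-1$ episodes. By Markov's inequality and the bound on $m$,
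$$\Pr(\mathcal E)\ge1-\Lambda\rho(1+1/\eta')\ge0.9 .$$

By (4), the utility vectors of $G$ and $G_q$ at query $q$ differ by at most $f_q$ in each entry. Run the two executions with the same randomness. On $\mathcal E$ they receive identical answers, and so they produce the same $\bar\pi$.

On $\mathcal E$, bound the gap in $G$ below by the average gain when each player $i$ uses her deviation $\phi^i$. By (4), (1) and (5),
$$\mathrm{Gap}_\Phi(\bar\pi)\ \ge\ \mathbb E\Big[\frac1m\sum_i(1-\xi_i)\,g_{\phi^i}(\pi_i,u^i_L)\ \Big|\ \omega,\bar\pi\Big]\ \ge\ (1-f_\Lambda)\frac\gamma4-f_\Lambda\ >\ \frac\gamma5 .$$
Here we used that gains are at least $-1$ when (5) fails. Averaging over $\omega$ yields one fixed game on which the algorithm fails with probability at least $0.9$. ∎

### D.5 Proof of Theorem 5.1

Both claims are trivial if $T_0=1$, so assume $T_0\ge2$. Recall that $\gamma/5=\varepsilon$, $N/\gamma\le d$ and $\log T_0=O(d)$.

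(b) Take $T=T_0-1$ and the $(T,T)$-schedule. The assumption on $m$ implies the one in Proposition D.5. Hence $Q\ge T_0-1$.

(a) Let $b=\lceil(8N\log_2T_0/\gamma)^2\rceil=O(d^4)$. Let $n\ge0$ be the largest integer with $b^{3n}<T_0$. Then $n\le\log_2T_0$ and $b^n\ge T_0^{1/3}/b$. If $n=0$, the claim is trivial.

Otherwise take $T=b^{3n}$. Lemma D.3 gives a schedule with $J=nb=O(d^5)$ and $\Lambda\ge T_0^{1/3}/(2b)$. Proposition D.5 then needs only $O(d^{13}\log(2/\eta))$ players. Hence $Q\ge T_0^{1/3}/(2b)$. ∎

### D.6 Proof of Corollary 5.2

The implication $1\Rightarrow2$ is immediate, and $3\Rightarrow1$ is Theorem 4.1.

Assume statement 2. Since $\log(1/\eta)=O(\log(md))$, some $m=\mathrm{poly}(d)$ satisfies the assumption of Theorem 5.1(a). That theorem gives
$$T_\Phi(10\varepsilon,\mathcal U^\star)\le\big(Cd^4(Q+1)\big)^3=\mathrm{poly}(d)$$
for every $\varepsilon\le1/10$. Apply this at accuracy $\varepsilon/(10X)$ and use Proposition 3.2(c) to obtain statement 3. ∎

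## E Proofs for Section 6

### E.1 Proof of Proposition 6.1

Put $T=2^{H(K-1)}$, $n=32K^2H$ and $R=\lceil3n\ln(12KT^2)\rceil$.

**The tree.** The actions are pairs $(a,b)\in[n]^2$. The first-layer infosets are pairs $(k,e)$, with a *scale* $k\in\{0,\dots,K-1\}$ and an index $e\in[R]$. After each action in a layer $h<H$, the player observes one bit. Thus
$$A=n^2,\qquad X\le2KR(2n^2)^{H-1},$$
which gives the stated sizes.

**Keys.** A *key* $\sigma$ assigns a pair $(a^\sigma(s),b^\sigma(s))\in[n]^2$ to every bit string $s$ of length less than $H$. For $j\in\{0,1\}^H$, the environment $j$ shows the player the bits $j_1,\dots,j_{H-1}$ in order. Define two functions of her actions $(a_h,b_h)_{h\le H}$:
$$r_{\sigma,j}=\prod_{h=1}^H\mathbf 1\{a_h=a^\sigma(j_{<h})\}\prod_{h:\,j_h=1}\mathbf 1\{b_h=b^\sigma(j_{<h})\},$$
$$r'_{\sigma,j}=r_{\sigma,j}\prod_{h:\,j_h=0}\frac{n}{n-1}\mathbf 1\{b_h\ne b^\sigma(j_{<h})\}.$$
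They have three properties.

- **(P1)** The policy that follows $\sigma$ has $r_{\sigma,j}=1$ in every environment $j$.
- **(P2)** A pure policy has $r'_{\sigma,j}>0$ in at most one environment $j$, and only if $a_1=a^\sigma(\emptyset)$. Indeed, suppose $j$ and $j'$ first differ at position $h$. The policy plays the same $b_h$ in both, and the two conditions on $b_h$ contradict each other. Also, $r'_{\sigma,j}\le(1-1/n)^{-H}\le1+2H/n$.
- **(P3)** The symbols $b^\sigma(j_{<h})$ with $j_h=0$ do not occur in $r_{\sigma,j'}$ for any $j'\le j$ in lexicographic order. Averaging $r'_{\sigma,j}$ over these symbols gives $r_{\sigma,j}$.

**The two sequences.** Identify $[T]$, in lexicographic order, with the words $t=(j^1,\dots,j^{K-1})$ over the alphabet $\{0,1\}^H$. Put $j^K=0^H$. Draw an independent uniform key $\sigma(v,e)$ for each word $v$ of length at most $K-1$ and each $e\in[R]$.

At time $t$, the first infoset $(k,e)$ is uniform. Below it, the player faces the environment $j=j^{k+1}$ and the key $\sigma=\sigma((j^1,\dots,j^k),e)$.

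- Let $u_t\in\mathcal U$ be the utility vector with reward $r_{\sigma,j}$. If $H=1$, then $u_t\in\mathcal U^\star$.
- Let $w_t$ have the same transition. Its reward is $r'_{\sigma,j}$ when $k<K-1$, and the constant $n^{-H}$ when $k=K-1$.

At the last scale the key has not been used before, and $r_{\sigma,0^H}$ has mean $n^{-H}$. Together with (P3), this gives
$$\mathbb E[\,w_t-u_t\mid u_1,\dots,u_{t-1}\,]=0.\tag{7}$$

**Comparing best responses.** Let $\mathrm{val}(u)=\max_\pi\langle\mu_\pi,u\rangle$, and define
$$\Gamma=\min_{\lambda\in\Delta([T])}\Big[\mathrm{val}\Big(\sum_t\lambda_tu_t\Big)-\mathrm{val}\Big(\sum_t\lambda_tw_t\Big)\Big].$$
We always have $\Gamma\ge-2$.

Say that two distinct words $v,v'$ of the same length $k<K-1$ *collide at $e$* if $a^{\sigma(v,e)}(\emptyset)=a^{\sigma(v',e)}(\emptyset)$. There are at most $T^2$ such pairs of words. By Chernoff's bound, with probability at least $1-1/(12K)$ every pair collides at no more than $2R/n$ indices. We show that $\Gamma\ge1/(2K)$ on this event.

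Fix $\lambda$. Let $\lambda(v)$ be the weight of the times with prefix $v$, and let $M_k=\max_{|v|=k}\lambda(v)$. In particular $M_0=1$. Consider the policy that follows $\sigma(v,e)$ below $(k,e)$, where $v$ attains $M_k$. By (P1),
$$\mathrm{val}\Big(\sum_t\lambda_tu_t\Big)\ge\frac1K\sum_{k=0}^{K-1}M_k.\tag{8}$$

For the second value, fix a pure policy and a scale $k<K-1$. For $|v|=k$ put $y_v=\max_j\lambda(vj)$. Then $y_v\le M_{k+1}$ and $\sum_vy_v\le1$. Let $Y_e\le1$ be the sum of $y_v$ over those $v$ for which $a^{\sigma(v,e)}(\emptyset)$ equals the symbol $a_1$ that the policy plays at $(k,e)$. By (P2), the policy's value for $\sum_t\lambda_tw_t$, conditional on the first infoset $(k,e)$, is at most $Y_e+2H/n$.

If $Y_e\ge M_{k+1}$, then
$$(Y_e-M_{k+1})^2\le Y_e^2-M_{k+1}Y_e\le\sum_{v\ne v'}y_vy_{v'}\,\mathbf 1\{v,v'\text{ collide at }e\}.$$
The average of the right side over $e$ is at most $2/n$. By Jensen's inequality, the average of $Y_e$ is at most $M_{k+1}+\sqrt{2/n}$. At the last scale the conditional value is $n^{-H}\le2H/n$. Therefore
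$$\mathrm{val}\Big(\sum_t\lambda_tw_t\Big)\le\frac1K\sum_{k=1}^{K-1}M_k+\sqrt{\frac2n}+\frac{2H}n\le\frac1K\sum_{k=1}^{K-1}M_k+\frac1{2K}.\tag{9}$$
Subtracting (9) from (8) gives $\Gamma\ge1/(2K)$ on the event above. Hence
$$\mathbb E\,\Gamma\ge\Big(1-\frac1{12K}\Big)\frac1{2K}-\frac2{12K}>\frac1{4K}.$$

**From best responses to regret.** Fix any learner and any decompositions $\nu_t\in\mathcal D(\mu_t)$, which may depend on all the keys. A deviation in $\Phi_{\rm all}$ treats each $\pi$ separately. Apply the definition of $\Gamma$ to the weights $(\nu_t(\pi))_t$, for each $\pi$:
$$\begin{aligned}\max_{\phi\in\Phi_{\rm all}}\sum_t\mathbb E_{\nu_t}g_\phi(\pi,u_t)&=\sum_\pi\mathrm{val}\Big(\sum_t\nu_t(\pi)u_t\Big)-\sum_t\langle\mu_t,u_t\rangle\\&\ge\Gamma T+\sum_\pi\Big\langle\mu_\pi,\sum_t\nu_t(\pi)w_t\Big\rangle-\sum_t\langle\mu_t,u_t\rangle\\&=\Gamma T+\sum_t\langle\mu_t,w_t-u_t\rangle.\end{aligned}$$
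The last expression does not depend on the decompositions, so it is a lower bound on $\mathrm{Reg}_{\Phi_{\rm all}}$. By (7), its expectation is $T\,\mathbb E\Gamma>T/(4K)$.

Proposition 3.2(d), at accuracy $1/(8K)$, now gives
$$\frac T{4K}<\frac T{8K}+T_{\Phi_{\rm all}}\Big(\frac1{8K},\mathcal V\Big).$$
This holds for $\mathcal V=\mathcal U$, and also for $\mathcal V=\mathcal U^\star$ when $H=1$. ∎

### E.2 Proof of Theorem 6.2

Let $K=\lfloor1/(80\varepsilon)\rfloor$, so that $10\varepsilon\le1/(8K)$. Take the tree of Proposition 6.1. Use $\mathcal V=\mathcal U^\star$ if $H=1$, and $\mathcal V=\mathcal U$ otherwise. Since $H\le1/\varepsilon$,
$$d\le\varepsilon^{-O(H)}\qquad\text{and}\qquad T_{\Phi_{\rm all}}(10\varepsilon,\mathcal V)\ge\frac{2^{H(K-1)}}{8K}.$$
For $C'$ large enough, the assumption on $m$ implies that of Theorem 5.1(a). Hence
$$\log_2(Q+1)\ \ge\ \frac{H(K-1)}3-O\big(H\log(1/\varepsilon)\big).$$
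For a small enough absolute constant $c$ and all $\varepsilon\le c$, this gives $Q\ge2^{cH/\varepsilon}$. ∎
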